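\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A short derivation of the joint distribution of precedence and
exceedance statistics under the Lehmann alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact power of the \v{S}id\'ak-type two-sample tests against the Lehmann
alternative is determined by the joint distribution of a precedence count and
an exceedance count, which was found by Stoimenova and Balakrishnan. We give a
short proof of their theorem. On the exponential scale, each probability is an
integral over the lower threshold and the distance between the two thresholds.
These two variables separate, and the two resulting integrals are the two sums
in the formula. No summation identity other than the binomial theorem is used,
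and boundary values need no special treatment. The null distribution follows
by a direct count.

\medskip
\noindent\textbf{AMS Subject Classification:} 62G10; 62E15
\end{abstract}

\section{Introduction}

Consider two independent random samples, $X_1,\ldots,X_m$ with continuous
distribution function $F$ and $Y_1,\ldots,Y_n$ with continuous distribution
function $G$. A quick way to test $H_0:\ F=G$ against
\begin{equation}\label{eq:HA}
H_A:\ F(x)>G(x)
\end{equation}
is to take an order statistic of each sample as a threshold and to count how
much of the other sample lies beyond it. For $0\le s<m$ and $0\le r<n$, this
gives the exceedance and precedence statistics
\begin{equation}\label{eq:AB}
A_s=\#\{h:\ Y_h>X_{(m-s)}\},\qquad B_r=\#\{h:\ X_h<Y_{(1+r)}\}.
\end{equation}

The sum $A_0+B_0$ goes back to \v{S}id\'ak and Vondr\'a\v{c}ek \cite{SV} and to
Tukey \cite{Tukey}. Nelson \cite{Nelson63} based a life test on the number of
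precedences alone; see \cite{LC} for its behaviour under Lehmann alternatives
and \cite{BN} for a general account. Stoimenova and Balakrishnan combined the
two counts, first in a statistic of maximum type \cite{SB11} and then in the
sum $A_s+B_r$ \cite{SB17}. A variant built on maximal precedences and
exceedances is due to Chakraborty, Cui and Xie \cite{CCX}.

The main result of \cite{SB17}, Theorem 4.1 there, gives the joint distribution
of $A_s$ and $B_r$ under the Lehmann alternative. Each nonzero probability is
an explicit constant times a product of two alternating sums. In the original
proof, this product appears only after a double sum of triple integrals has
been evaluated and then reduced by several summation identities.

In this paper, we obtain the product directly, by using the lower threshold and
the distance between the thresholds as the variables of integration. The
formulas are those of \cite{SB17}, and our contribution is the proof. Its tools
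are classical. The passage to exponential samples belongs to the theory of
Lehmann \cite{Lehmann} and Savage \cite{Savage}, and the use of spacings to
separate variables is familiar from R\'enyi's treatment of a single exponential
sample \cite{Renyi}. From \cite{SB17} we keep the division into two cases and
the symmetry between them.

Section \ref{sec:stat} describes the event $\{A_s=k,B_r=i\}$ in terms of the
pooled sample. Its probability is stated in Section \ref{sec:null} for the null
hypothesis and in Section \ref{sec:alt} for the Lehmann alternative. Section
\ref{sec:disc} interprets the formula and compares our derivation with earlier
ones. The Appendix contains the proofs, which rely only on Section
\ref{sec:stat}.

\section{The test statistics}\label{sec:stat}

The \v{S}id\'ak-type test of \cite{SB17} rejects $H_0$ in favour of
\eqref{eq:HA} when $V_\rho=A_s+B_r$ is large, where $s=\lfloor\rho m\rfloor$,
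$r=\lfloor\rho n\rfloor$ and $0\le\rho<1$. Its size and power are therefore
sums of the probabilities $P(A_s=k,B_r=i)$. Below, $s$ and $r$ are arbitrary.
We ignore ties, which have probability zero.

If $Y_{(1+r)}<X_{(m-s)}$, then $B_r\le m-s-1$ and $A_s\le n-r-1$. If
$Y_{(1+r)}>X_{(m-s)}$, then $B_r\ge m-s$ and $A_s\ge n-r$. So the event
$\{A_s=k,B_r=i\}$ can occur only in the following two cases:
\[
\begin{array}{lll}
\text{Case I:}  & 0\le i\le m-s-1, & 0\le k\le n-r-1;\\[2pt]
\text{Case II:} & m-s\le i\le m,   & n-r\le k\le n.
\end{array}
\]
Read the pooled sample in increasing order as a word in the letters $X$ and
$Y$. Let $\langle a,b\rangle$ stand for a block, possibly empty, of $a$ letters
$X$ and $b$ letters $Y$ in any order. The two thresholds, shown in bold, cut
the word into three blocks. In Case I, the event $\{A_s=k,B_r=i\}$ occurs
exactly when the word has the form
\begin{equation}\label{eq:I}
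\langle i,r\rangle\ \mathbf{Y}\ \langle j,l\rangle\ \mathbf{X}\
\langle s,k\rangle,
\qquad j=m-s-1-i,\quad l=n-r-1-k.
\end{equation}
In Case II, it occurs exactly when the word has the form
\begin{equation}\label{eq:II}
\langle m-s-1,\,n-k\rangle\ \mathbf{X}\ \langle i-m+s,\,k-n+r\rangle\
\mathbf{Y}\ \langle m-i,\,n-r-1\rangle .
\end{equation}

\noindent\textbf{Example 1.} For the insulating fluid data in
\cite[Table 1]{SB17}, with $m=n=10$ and $r=s=2$, the word is
\[
XXXXXYY\ \ \mathbf{Y}\ \ XXYY\ \ \mathbf{X}\ \ XYYXYYY .
\]
Its blocks are $\langle5,2\rangle$, $\langle2,2\rangle$ and
$\langle2,5\rangle$, so we are in Case I with $A_2=B_2=5$.

\section{Null distribution}\label{sec:null}

Under $H_0$, each of the three blocks contributes one binomial coefficient.

\begin{theorem}[{\cite[Theorem 3.1]{SB17}}]\label{th:null}
Let $F=G$ be continuous, $0\le s<m$ and $0\le r<n$. Then $P(A_s=k,B_r=i)$
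equals
\[
\binom{r+i}{r}\binom{m+n-s-r-i-k-2}{n-r-k-1}\binom{s+k}{s}
\bigg/\binom{m+n}{n}
\]
in Case I, equals
\[
\binom{m+n-s-k-1}{m-s-1}\binom{k+i-m-n+s+r}{k-n+r}\binom{m+n-r-i-1}{n-r-1}
\bigg/\binom{m+n}{n}
\]
in Case II, and is zero for all other $(k,i)$.
\end{theorem}

\section{Distribution under Lehmann alternative}\label{sec:alt}

We now turn to the main theorem, which concerns the model
\begin{equation}\label{eq:LE}
H_{LE}:\ G(x)=1-(1-F(x))^{1/\eta}.
\end{equation}
The alternatives of interest for \eqref{eq:HA} have $\eta>1$, but the proof
covers every $\eta>0$. It does not require $F$ to have a density.

\begin{theorem}[{\cite[Theorem 4.1]{SB17}}]\label{th:main}
Let $F$ be continuous, let \eqref{eq:LE} hold with $\eta>0$, and let
$0\le s<m$ and $0\le r<n$. Then
\[
P(A_s=k,B_r=i)=
\begin{cases}
\dfrac{m!\,n!\,(1/\eta)}{r!\,s!\,(n-k-r-1)!\,k!}\;S_pS_z
  &\text{in Case I},\\[14pt]
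\dfrac{m!\,n!\,\eta}{(n-r-1)!\,(m-s-1)!\,(i-m+s)!\,(m-i)!}\;S_p'S_z'
  &\text{in Case II},\\[12pt]
0&\text{otherwise},
\end{cases}
\]
where
\begin{align*}
S_p&=\sum_{p=0}^{r}(-1)^p\binom{r}{p}
 \frac{\Gamma(m-i+(n-r+p)/\eta)}{\Gamma(m+(n-r+p)/\eta+1)},\\
S_z&=\sum_{z=0}^{n-k-r-1}(-1)^z\binom{n-k-r-1}{z}
 \frac{\Gamma(s+(z+k)/\eta+1)}{\Gamma(m-i+(z+k)/\eta+1)},\\
S_p'&=\sum_{p=0}^{i-m+s}(-1)^p\binom{i-m+s}{p}
 \frac{\Gamma(n-r+(m-i+p)\eta)}{\Gamma(k+(m-i+p)\eta+1)},\\
S_z'&=\sum_{z=0}^{m-s-1}(-1)^z\binom{m-s-1}{z}
 \frac{\Gamma(k+(z+s+1)\eta)}{\Gamma(n+(z+s+1)\eta+1)}.
\end{align*}
\end{theorem}

See the Appendix for the proofs of both theorems.

\section{Discussion}\label{sec:disc}

\subsection{Remark on the two factors}

The product form reflects the lack of memory of the exponential distribution.
Regard the observations as exponential lifetimes, and consider Case I. The
factor $S_p$ accounts for the experiment up to the failure at $Y_{(1+r)}$. At
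that moment, the $m-i$ surviving $X$-units and the $n-r-1$ surviving $Y$-units
are as good as new. The factor $S_z$ accounts for the fresh experiment on these
units, which runs until $s$ of the $X$-units remain. This picture suggests the
choice of variables, although the proof needs no argument about stopping times.
A similar picture, with two independent death processes, is used for urn models
by Kuba and Panholzer \cite{KP}.

\subsection{Comparative comments}

The derivation in \cite{SB17} conditions on three order statistics of one
sample, namely $Y_{(1+r)}$, $Y_{(n-k)}$ and $Y_{(n-k+1)}$. The last two serve
to enclose $X_{(m-s)}$. Using $X_{(m-s)}$ itself removes three parts of that
argument.

\begin{itemize}
\item The event $\{A_s=k,B_r=i\}$ does not determine the numbers of
$X$-observations in the intervals formed by those three order statistics. This
leads in \cite{SB17} to a double sum of triple integrals, then to a fourfold
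sum, and then to three summation identities. The event does determine all the
block sizes in \eqref{eq:I}, so here there is no such sum to reduce.

\item For $k=0$ and $k=n-r-1$, there are not three distinct order statistics to
condition on. These values need a further calculation, which is only indicated
in \cite{SB17}. Here they just make an exponent equal to zero.

\item The null distribution is deduced in \cite{SB17} by evaluating the sums at
$\eta=1$ with a fourth identity. Here it is read off from \eqref{eq:I} and
\eqref{eq:II}. Counting of this kind has long been used for precedence
statistics; see the review in \cite{Holcombe}.
\end{itemize}

The only computation that remains is a binomial expansion followed by Euler's
beta integral, a standard step which also occurs in \cite{SB17}. The later
paper \cite{CCX} treats a different statistic, again by conditioning on order
statistics of the $Y$-sample. We know of no earlier simplification of the proof
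in \cite{SB17}. We have not, however, seen the full text of its predecessor
\cite{SB11}, which also derives exact distributions under the Lehmann
alternative.

\begin{thebibliography}{99}

\bibitem{SV} \v{S}id\'ak Z, Vondr\'a\v{c}ek J. A simple nonparametric test of
the difference of location of two populations. Apl Mat. 1957;2:215--221.

\bibitem{Tukey} Tukey JW. A quick, compact, two-sample test to Duckworth's
specifications. Technometrics. 1959;1:31--48.

\bibitem{Nelson63} Nelson LS. Tables for a precedence life test. Technometrics.
1963;5:491--499.

\bibitem{LC} van der Laan P, Chakraborti S. Precedence tests and Lehmann
alternatives. Statist Papers. 2001;42:301--312.

\bibitem{BN} Balakrishnan N, Ng HKT. Precedence-Type Tests and Applications.
Hoboken, NJ: Wiley; 2006.

\bibitem{SB11} Stoimenova E, Balakrishnan N. A class of exceedance-type
statistics for the two-sample problem. J Stat Plann Inference.
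2011;141:3244--3255.

\bibitem{SB17} Stoimenova E, Balakrishnan N. \v{S}id\'ak-type tests for the
two-sample problem based on precedence and exceedance statistics. Statistics.
2017;51:247--264. arXiv:1610.09502.

\bibitem{CCX} Chakraborty N, Cui D, Xie M. A class of \v{S}id\'ak-type tests
based on maximal precedence and exceedance statistic. 2022. arXiv:2208.02521.

\bibitem{Lehmann} Lehmann EL. The power of rank tests. Ann Math Stat.
1953;24:23--43.

\bibitem{Savage} Savage IR. Contributions to the theory of rank order
statistics: the two-sample case. Ann Math Stat. 1956;27:590--615.

\bibitem{Renyi} R\'enyi A. On the theory of order statistics. Acta Math Acad
Sci Hungar. 1953;4:191--231.

\bibitem{KP} Kuba M, Panholzer A. On death processes and urn models. 2011.
arXiv:1110.2425.

\bibitem{Holcombe} Holcombe C. The building blocks of classical nonparametric
two-sample testing procedures: statistically equivalent blocks. 2025.
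arXiv:2501.10844.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorems}

\noindent\textbf{Proof of Theorem \ref{th:main}}

\smallskip
Put $\gamma=1/\eta$ and apply the nondecreasing map
$x\mapsto-\log(1-F(x))=-\eta\log(1-G(x))$ to every observation. Since $F$ and
$G$ are continuous, the $X$'s become exponential with rate $1$ and the $Y$'s
exponential with rate $\gamma$. The new values are almost surely distinct, so
their order is unchanged. We may thus assume that the samples have these
exponential distributions.

\smallskip
\emph{Case I.} There are
\[
C=\frac{m!}{i!\,j!\,s!}\cdot\frac{n!}{r!\,l!\,k!}
\]
ways to assign the observations to the two thresholds and the three blocks in
\eqref{eq:I}. They divide $\{A_s=k,B_r=i\}$ into $C$ disjoint events of equal
probability. Fix one assignment, and condition on the values $t$ and $t+u$,
with $t,u>0$, of the observations assigned to $\mathbf Y$ and $\mathbf X$.
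Their joint density is $\gamma e^{-\gamma t}e^{-t}e^{-u}$. The other
observations are independent, and one with rate $\lambda\in\{1,\gamma\}$ falls
below, between or above these two values with probability
\[
1-e^{-\lambda t},\qquad e^{-\lambda t}(1-e^{-\lambda u}),\qquad
e^{-\lambda t}e^{-\lambda u},
\]
respectively. By \eqref{eq:I}, these factors occur $i,j,s$ times with
$\lambda=1$ and $r,l,k$ times with $\lambda=\gamma$. Each of them, like the
density, is a function of $t$ times a function of $u$. Multiplying them and
using $1+j+s=m-i$ and $1+l+k=n-r$, we get
\begin{equation}\label{eq:prod}
\begin{split}
P(A_s=k,B_r=i)=C\gamma
&\int_0^\infty e^{-(m-i+\gamma(n-r))t}\,(1-e^{-t})^i\,(1-e^{-\gamma t})^r\,dt\\
\times&\int_0^\infty e^{-(s+1+\gamma k)u}\,(1-e^{-u})^j\,(1-e^{-\gamma u})^l\,du.
\end{split}
\end{equation}
For $c>0$ and integers $a,b\ge0$, the binomial expansion of
$(1-e^{-\gamma t})^b$ and the beta integral in the variable $e^{-t}$ give
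\[
\int_0^\infty e^{-ct}(1-e^{-t})^a(1-e^{-\gamma t})^b\,dt
=a!\sum_{p=0}^b(-1)^p\binom bp
\frac{\Gamma(c+\gamma p)}{\Gamma(c+\gamma p+a+1)}.
\]
Hence the two integrals in \eqref{eq:prod} are $i!\,S_p$ and $j!\,S_z$. Since
$C\gamma\,i!\,j!=m!\,n!\,\gamma/(r!\,s!\,l!\,k!)$, this is the stated formula.

\smallskip
\emph{Case II.} Interchange the two samples, noting that $1-F=(1-G)^\eta$. The
pattern \eqref{eq:II} then becomes \eqref{eq:I}, with $(m,n,s,r,k,i,\eta)$
replaced by
\[
(n,\ m,\ n-r-1,\ m-s-1,\ m-i,\ n-k,\ 1/\eta).
\]
Case I was proved for every $\eta>0$, so it applies. The replacement turns
$n-k-r-1$ into $i-m+s$, the sum $S_p$ into $S_z'$, the sum $S_z$ into $S_p'$,
and the constant of Case I into that of Case II.

\smallskip
All other pairs $(k,i)$ have probability zero by Section \ref{sec:stat}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:null}}

\smallskip
When $F=G$, the $m+n$ observations are exchangeable, so all $\binom{m+n}{n}$
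words are equally likely. A block $\langle a,b\rangle$ can be filled in
$\binom{a+b}{a}=\binom{a+b}{b}$ ways. The product of these numbers over the
three blocks of \eqref{eq:I} is the numerator in Case I, and the product over
the three blocks of \eqref{eq:II} is the numerator in Case II. All other pairs
$(k,i)$ again have probability zero. \qed

\end{document}
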